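\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Sign errors of loopy belief propagation in binary pairwise models with a unique fixed point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loopy belief propagation (LBP) decides the more probable state of a binary variable by the sign of an approximate magnetization. Weiss showed that on a graph with one cycle the decisions on the cycle are correct, and Watanabe and Fukumizu rederived this from their marginal expansion formula. We determine how far this fact extends to binary pairwise models with a unique LBP fixed point: for every connected graph, we find all sets of nodes that can be the set of wrong decisions. Suppose that the graph has at least two independent cycles, and call a node a junction if it lies on a cycle and has degree at least three in the 2-core. For attractive models, a set occurs if and only if it omits a junction. For couplings of arbitrary sign the answer is the same if the 2-core is a subdivision of a bouquet, a dipole or a dumbbell. On every other such graph all sets occur, so that LBP can be wrong at every node.
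\end{abstract}

\section{Introduction}
A binary pairwise Markov random field (MRF) is an Ising model on a finite graph with arbitrary couplings and local fields. In decoding and image restoration one often needs only the more probable state of each variable. Finding these states is called the maximum marginal assignment problem.

Exact marginals are hard to compute. A common substitute is the Bethe approximation \cite{Bethe}, whose stationary points are the fixed points of the loopy belief propagation (LBP) algorithm \cite{Pearl,YFW}. The resulting beliefs are generally inexact on a graph with cycles, but they may still select the correct states. Weiss \cite{Weiss} proved that they always do so at the nodes of the cycle when the graph has only one cycle; see also \cite{AHM}. The fixed point is unique in that case.

Watanabe and Fukumizu \cite{WF,WF2}, building on the loop series of Chertkov and Chernyak \cite{CC}, expanded the true marginals around the beliefs. Weiss's theorem is corollary 3 of \cite{WF}. They also studied a graph with two independent cycles, gave a sufficient condition for a correct decision in terms of weak interactions and biases, and noted that the decision can be wrong at a node off the cycles. Attractive models whose fields all have one sign are well understood \cite{Krinsky,DM,Koehler}, but there the true decisions are known in advance. Graph classifications are available for uniqueness of the fixed point \cite{W11} and for the shape of the set of fixed points as the fields vary \cite{W26}. To our knowledge there is none for correctness of the decisions.

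In this paper we give such a classification. We assume that the LBP fixed point is unique, and put no other restriction on the size of the couplings or on the fields. The nodes that matter are the \emph{junctions}, which lie on a cycle and keep degree at least three when all pendant trees are removed.

The main result is theorem \ref{main}. It lists, for every connected graph, the sets of nodes that can be the set of wrong decisions. For graphs with at least two independent cycles it says the following. In an attractive model at least one junction is decided correctly, and nothing more is true: any set that omits a junction occurs, even with arbitrarily weak couplings. With couplings of both signs this guarantee survives on exactly three families of graphs. On all the others, for instance on $K_4$, every set occurs. It follows that Weiss's statement about a prescribed node extends to exactly one new case, the centre of a bouquet of cycles. Our constructions use small fields, and the results concern the signs of the errors, not their size.

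The rest of the paper is arranged as follows. Section 2 fixes the model and the algorithm. Section 3 collects the fixed point equation and the marginal expansion. In section 4 we prove that certain nodes cannot all be wrong. In section 5 we construct models with prescribed errors. Section 6 contains the classification and two examples, one of which shows that uniqueness cannot be replaced by global minimality of the Bethe free energy.

\section{Binary models and loopy belief propagation}
\subsection{Pairwise Markov random field}
Throughout, $G=(V,E)$ is a finite connected graph and $L=|E|-|V|+1$. Parallel edges and self-loops are allowed, because they arise when simple graphs are reduced. A self-loop adds two to the degree of its node. A self-loop and a pair of parallel edges both count as cycles. A \emph{model} on $G$ is given by real numbers $J_e$ and $h_i$, with distribution
\begin{equation}
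p(x)=\frac1Z\exp\Big(\sum_{e=ij\in E}J_ex_ix_j+\sum_{i\in V}h_ix_i\Big),\qquad x\in\{\pm1\}^V .
\end{equation}
Any positive pairwise compatibility functions can be written in this way. We call $z_e=\tanh J_e$ the \emph{coupling} of $e$, and the model \emph{attractive} if all $z_e\ge0$.

We write the true marginals as $p_i(x_i)\propto e^{T_ix_i}$. Clearly $\partial T_i/\partial h_i=1$. In an attractive model the FKG inequality \cite{FKG} gives
\begin{equation}\label{fkg}
\partial T_i/\partial h_j\ge0\qquad\text{for all } i,j\in V.
\end{equation}

\subsection{Fixed points and error sets}
Each edge $e$ gives two directed edges $\alpha$ and $\bar\alpha$. We denote the origin and terminus of $\alpha$ by $o(\alpha)$ and $t(\alpha)$, and write the message on $\alpha$ as $e^{u_\alpha x}$. Put
\[
\phi_e(y)=\artanh(z_e\tanh y).
\]
This function is odd, $|\phi_e|\le|J_e|$, and $\phi_e'$ lies between $0$ and $z_e$. A \emph{fixed point} of LBP is a real solution of
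\begin{equation}\label{bp}
u_\alpha=\phi_e\big(H_{o(\alpha)}-u_{\bar\alpha}\big),\qquad\text{where}\quad H_i=h_i+\sum_{t(\alpha)=i}u_\alpha .
\end{equation}
The LBP algorithm iterates these equations. If $\max_e|z_e|$ times the maximum degree is less than one, the update is a contraction in the maximum norm, and LBP converges to a unique fixed point. Sharper conditions are given in \cite{MK}.

The beliefs at a fixed point are $b_i(x)\propto e^{H_ix}$ and
\[
b_e(x,x')\propto\exp\big(J_exx'+(H_{o(\alpha)}-u_{\bar\alpha})x+(H_{t(\alpha)}-u_\alpha)x'\big).
\]
By \eqref{bp}, the marginals of $b_e$ are $b_{o(\alpha)}$ and $b_{t(\alpha)}$.

A node $i$ is \emph{right} if $\sgn H_i=\sgn T_i$, where $\sgn0=0$, and \emph{wrong} otherwise. The set of wrong nodes is the \emph{error set}. A model \emph{realizes} $W\subset V$ if it has exactly one fixed point and the error set of this fixed point is $W$.

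\section{Fixed point equation and marginal expansion}
\subsection{Graph operations}
For $L\ge1$, the \emph{core}, or 2-core, of $G$ is obtained by repeatedly deleting nodes of degree one. For $L\ge2$, the \emph{kernel} is obtained from the core by repeatedly removing a node of degree two and merging its two edges. The kernel has minimum degree at least three. A \emph{junction} is a node of the kernel that lies on a cycle, and $A\neq\emptyset$ denotes the set of junctions.

The following lemma reverses the node insertion of \cite[section 3.1]{WF}.

\begin{lem}\label{reduce}
Let $k$ be a node of degree one, or of degree two without a self-loop. Summing over $x_k$ gives a model on the reduced graph, which is attractive if the original model is. The fixed points of the two models correspond one to one, and $H_i$ and $T_i$ are unchanged for $i\ne k$.
\end{lem}
\begin{proof}
If $k$ has degree one, its outgoing message is the constant $\phi_e(h_k)$. This is the field created by the summation, and the incoming message affects no other message.

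If $k$ has degree two, the new compatibility function is the product of the two edge matrices with a positive diagonal matrix between them. Taking determinants shows that the sign of its coupling is the product of the two old signs. Two successive updates through $k$ are one update with the new function, and the messages into $k$ are determined by the others. Moving the one-variable factors of the new function into the fields shifts the messages by constants.
\end{proof}

Three kinds of graph play a special role. A \emph{bouquet} has one node. A \emph{dipole} has two nodes joined by at least three edges, and no self-loop. The \emph{dumbbell} has two nodes joined by one edge, with one self-loop at each node.

\subsection{Field equation}
We eliminate the edge variables, as in \cite{WT,W26}. For given $H\in\mathbb R^V$, the first equation in \eqref{bp} involves only the pair $u_\alpha,u_{\bar\alpha}$, and its right hand side is a contraction. It therefore has a unique solution $u(H)$, which is smooth, bounded and odd in $H$. Define
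\begin{equation}
\eta_i(H)=H_i-\sum_{t(\alpha)=i}u_\alpha(H).
\end{equation}
Fixed points correspond one to one to the solutions of $\eta(H)=h$, and we identify them with these solutions.

\begin{lem}\label{eta}
{\rm(i)} In an attractive model, $\eta_i$ is nonincreasing in $H_j$ for $j\ne i$.

{\rm(ii)} For any model and any nonempty closed convex set $C\subset\mathbb R^V$, there is $\bar H\in C$ such that $\langle\eta(\bar H)-h,\,H'-\bar H\rangle\ge0$ for all $H'\in C$.
\end{lem}
\begin{proof}
(i) Let $\alpha$ go from $j$ to $i\ne j$, and let $a,a'\in[0,1)$ be the derivatives of $\phi_e$ in the equations for $u_\alpha$ and $u_{\bar\alpha}$. Then $\partial u_\alpha/\partial H_j=a/(1-aa')\ge0$.

(ii) This is the standard argument of \cite{HS}. Let $\Pi$ be the nearest point projection onto $C$. The continuous map $H\mapsto\Pi(H-\eta(H)+h)$ has bounded range, so it has a fixed point $\bar H$ by Brouwer's theorem. The inequality is the characterization of the nearest point.
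\end{proof}

Consider a self-loop $e$ at $i$. By uniqueness its two messages have a common value $l$. With $y=H_i-l$ we have $l=\phi_e(y)$, $H_i=y+\phi_e(y)$ and $H_i-2l=y-\phi_e(y)$. Since $|\phi_e(y)|\le|z_e||y|$, it follows that
\begin{equation}\label{selfloop}
\sgn(H_i-2l)=\sgn H_i,\qquad \sgn l=\sgn(z_eH_i),\qquad |l|\le\frac{z_e}{1+z_e}|H_i|\ \text{ if } z_e\ge0 .
\end{equation}

\subsection{Marginal expansion formula}
At a fixed point, put $\gamma_i=2\sinh H_i$ and let $\beta_e$ be the correlation coefficient of $b_e$, which has the sign of $z_e$. Define polynomials by $f_0=1$, $f_1=0$ and $f_{n+1}(\gamma)=\gamma f_n(\gamma)+f_{n-1}(\gamma)$. For $s\subset E$, let $d_i(s)$ be the degree of $i$ in $(V,s)$.

The next lemma is a form of \cite[theorem 4]{WF} and \cite[theorem 3]{WF2}. We include the short proof, which also covers self-loops.

\begin{lem}\label{expansion}
For every fixed point and every $v\in V$,
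\begin{equation}\label{marg}
\tanh H_v-\tanh T_v=\frac1{\Theta\cosh H_v}\sum_{s\subset E}\prod_{e\in s}\beta_e\prod_{i\in V}f_{d_i(s)+\delta_{iv}}(\gamma_i),
\end{equation}
where $\Theta=\sum_{s\subset E}\prod_{e\in s}\beta_e\prod_if_{d_i(s)}(\gamma_i)$ is positive.
\end{lem}
\begin{proof}
Let $\xi_i(x)=\sinh H_i-x\cosh H_i$. It has mean zero under $b_i$ and satisfies $\xi_i^2=1+\gamma_i\xi_i$, so its $n$th moment is $f_n(\gamma_i)$. For $e=ij$, comparison of moments gives
\[
\frac{b_e(x,x')}{b_i(x)b_j(x')}=1+\beta_e\xi_i(x)\xi_j(x').
\]
By the definition of the beliefs, $p(x)$ is proportional to the positive function
\[
\prod_ib_i(x_i)\prod_{e=ij}\big(1+\beta_e\xi_i(x_i)\xi_j(x_j)\big).
\]
Expanding the second product shows that the total mass of this function is $\Theta$, and that $\Theta\,\mathbb E_p[\xi_v]$ is the sum in \eqref{marg}. Finally, $\mathbb E_p[\xi_v]=\cosh H_v\,(\tanh H_v-\tanh T_v)$.
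\end{proof}

\section{Nodes that cannot all be wrong}
\subsection{Attractive models}
All terms of \eqref{marg} are nonnegative when the model is attractive and $H\ge0$. Sudderth, Wainwright and Willsky \cite{SWW} used the same positivity to bound the partition function. We need the sign condition only on the cycles. Inequalities between vectors are meant coordinatewise.

\begin{lem}\label{aligned}
Let $H$ be a fixed point of an attractive model. If $H_i\ge0$ at every node that lies on a cycle, then $T\le H$.
\end{lem}
\begin{proof}
We use induction on the number of bridges. If there is no bridge, then either $E$ is empty and $T=H$, or every node lies on a cycle and \eqref{marg} gives the claim.

Otherwise let $e=ij$ be a bridge, let $\alpha$ be its direction from $j$ to $i$, and let $G_i\ni i$ and $G_j\ni j$ be the components of $G-e$. Let $c_i$ be the value of $T_i$ for the restriction of the model to $G_i$, and define $c_j$ likewise.

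The messages inside $G_i$ form a fixed point, with the same $H$, of the model on $G_i$ in which $h_i$ is replaced by $h_i+u_\alpha$. Let $T'$ describe the true marginals of this model. By induction $T'\le H$ on $G_i$. Since $T'_i=c_i+u_\alpha$, we obtain
\[
\phi_e(c_i)\le\phi_e(H_i-u_\alpha)=u_{\bar\alpha}.
\]
In the same way $\phi_e(c_j)\le u_\alpha$.

The marginal of $p$ on $G_i$ is the model in which $h_i$ is replaced by $h_i+\phi_e(c_j)$. Hence \eqref{fkg} gives $T\le T'\le H$ on $G_i$. The argument for $G_j$ is the same.
\end{proof}

A general fixed point has beliefs of both signs, and lemma \ref{aligned} does not apply to it. We therefore raise the fields until the lemma applies, and examine the nodes whose fields had to be raised.

\begin{thm}\label{attr}
Let $L\ge2$, and consider an attractive model with a unique fixed point $H$. If $H_i<0$ at some junction, then there is a junction with $H_i<0$ and $T_i<0$. The same holds with all inequalities reversed. In every case, at least one junction is right.
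\end{thm}
\begin{proof}
By lemma \ref{reduce} we may assume that $G$ is its own kernel. Then $A$ is the set of nodes on cycles.

Let $\ell_i=\max(H_i,0)$ for $i\in A$ and $\ell_i=H_i$ for $i\notin A$. Apply lemma \ref{eta}(ii) to $C=\{H':H'\ge\ell\}$, and put $\bar h=\eta(\bar H)$. Then $\bar h\ge h$, and $\bar h_i=h_i$ whenever $\bar H_i>\ell_i$. If $\bar H_i=H_i$, then $\bar H\ge H$ and lemma \ref{eta}(i) give $\bar h_i\le\eta_i(H)=h_i$. Therefore every node of
\[
S=\{i:\bar h_i>h_i\}
\]
is a junction with $\bar H_i=0>H_i$.

Suppose that $H_i<0$ at some junction. Then $\bar H\ne H$, so $\bar h\neq h$ by uniqueness, and $S$ is not empty. Now $\bar H$ is a fixed point of the model with fields $\bar h$, and $\bar H\ge0$ on $A$. By lemma \ref{aligned}, the true values $\bar T$ of that model satisfy $\bar T\le\bar H$. For $i\in S$, \eqref{fkg} and $\partial T_i/\partial h_i=1$ give
\[
T_i<\bar T_i\le\bar H_i=0 .
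\]
This proves the first assertion, and the second follows by reversing all spins. It remains to consider $H=0$ on $A$. In that case lemma \ref{aligned} applies with both signs and gives $T=H$.
\end{proof}

The set $S$ is defined by the Bethe equations alone, so the proof locates a right junction without reference to $p$. Note also that if $T_i>0$ at all junctions, then theorem \ref{attr} and lemma \ref{aligned} give $H_i\ge T_i$ at all junctions, whatever the signs of the fields.

\subsection{Bouquets, dipoles and the dumbbell}
For couplings of arbitrary sign we use symmetry in place of monotonicity.

\begin{lem}\label{reflect}
Suppose that $\eta$ commutes with the orthogonal reflection of $\mathbb R^V$ in a hyperplane $n^\perp$, and that the fixed point $H$ is unique. Then $\sgn\langle n,H\rangle=\sgn\langle n,h\rangle$.
\end{lem}
\begin{proof}
The map $\eta$ preserves $n^\perp$. Hence $\langle n,H\rangle=0$ implies $\langle n,h\rangle=0$.

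Suppose that $\langle n,h\rangle\ge0$, and apply lemma \ref{eta}(ii) to the half-space $C=\{H':\langle n,H'\rangle\ge0\}$. We get $\eta(\bar H)-h=cn$ with $c\ge0$, and $c=0$ unless $\bar H\in n^\perp$. If $\bar H\in n^\perp$, then $c|n|^2=-\langle n,h\rangle\le0$. So $c=0$ in both cases, and $H=\bar H\in C$. The same argument applies to $-n$, and the three implications together give the claim.
\end{proof}

\begin{thm}\label{special}
Consider a model with couplings of arbitrary sign and a unique fixed point.

{\rm(i)} On a bouquet, the node is right.

{\rm(ii)} On a dipole, a node that maximizes $|H_i|$ is right.

{\rm(iii)} On the dumbbell, at least one node is right.
\end{thm}
\begin{proof}
(i) Here $T=h$, and $\eta:\mathbb R\to\mathbb R$ is odd. Apply lemma \ref{reflect}.

(ii) Call the nodes $1$ and $2$. The map $\eta$ is odd and commutes with the exchange of the two coordinates. Lemma \ref{reflect} with $n=(1,\pm1)$ gives $\sgn(H_1\pm H_2)=\sgn(h_1\pm h_2)$. On the other hand,
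\[
\tanh T_1\pm\tanh T_2=2\big(p(+,\pm)-p(-,\mp)\big),\qquad \frac{p(+,\pm)}{p(-,\mp)}=e^{2(h_1\pm h_2)} .
\]
Hence $\sgn(T_1\pm T_2)=\sgn(H_1\pm H_2)$. If $|H_1|\ge|H_2|$, then $H_1+H_2$ and $H_1-H_2$ do not have opposite signs. Adding them, and likewise $T_1+T_2$ and $T_1-T_2$, gives $\sgn H_1=\sgn T_1$.

(iii) Reversing $x_2$ if necessary, we may assume that the connecting edge $e$ has $z_e\ge0$. Let $z_i$ be the coupling of the self-loop at $i$, let $\lambda_i$ be the sum of its two messages, and put $g_i=H_i-\lambda_i$. By \eqref{selfloop}, $\sgn g_i=\sgn H_i$ and $\sgn\lambda_i=\sgn(z_iH_i)$. Moreover $g_1=h_1+\phi_e(h_2+\lambda_2)$ and $T_1=h_1+\phi_e(h_2)$, and similarly for node $2$. By the mean value theorem,
\[
g_1-T_1=\theta_2\lambda_2,\qquad g_2-T_2=\theta_1\lambda_1,\qquad 0\le\theta_1,\theta_2<1 .
\]

Suppose that both nodes are wrong. Then $g_i-T_i\ne0$ and $|g_i|\le|g_i-T_i|$, so
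\begin{equation}\label{db}
|g_1|<|\lambda_2|,\qquad|g_2|<|\lambda_1| .
\end{equation}
In particular $z_iH_i\ne0$, and $g_i-T_i$ has the sign of $H_i$. Thus $\sgn H_1=\sgn(z_2H_2)$ and $\sgn H_2=\sgn(z_1H_1)$, which forces $z_1z_2>0$.

If $z_1,z_2>0$, the model is attractive, and this contradicts theorem \ref{attr}. If $z_1,z_2<0$, then $|g_i|=|H_i|+|\lambda_i|\ge|\lambda_i|$ for both $i$, and this contradicts \eqref{db}.
\end{proof}

\section{Construction of wrong decisions}
\subsection{Linear response}
The equations \eqref{bp} also make sense for $z_e=\pm1$, where $\phi_e(y)=\pm y$. We use these values only as limits of models. A vector $z\in[-1,1]^E$ is \emph{tame} if, for $h=0$, both \eqref{bp} and its linearization at $u=0$ have only the zero solution.

\begin{lem}\label{cont}
Let $z^0$ be tame, and let $(z,h)\to(z^0,0)$ in such a way that all fixed points stay bounded. Then eventually the fixed point is unique, and the linearization at it is nonsingular. The boundedness is automatic if $z^0\in(-1,1)^E$.
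\end{lem}
\begin{proof}
The equations are smooth in $(u,z,h)$, including at $z_e=\pm1$. Every limit of fixed points is a fixed point for $(z^0,0)$, and so is zero. Near zero the implicit function theorem gives exactly one fixed point, with nonsingular linearization. The last assertion follows from $|u_\alpha|\le|J_e|$.
\end{proof}

In particular, the tame vectors form an open subset of $(-1,1)^E$, and a model with tame couplings and small fields has a unique fixed point.

For tame $z$, let $R=\partial H/\partial h$ at $h=0$. It is obtained by solving the linearized equations, so it is continuous on the set of tame vectors in $[-1,1]^E$. For $z\in(-1,1)^E$, let $\chi=\partial T/\partial h$ at $h=0$, so that $\chi_{ij}=\mathbb E_p[x_ix_j]$ at zero field. Put $M=\chi\,\eta'(0)$. The model with fields $h=\eta(H)$ then satisfies
\begin{equation}\label{lin}
T=MH+o(|H|)\qquad(H\to0).
\end{equation}
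If $z$ is also tame, then $M=\chi R^{-1}$.

We compute $M$ from lemma \ref{expansion}. As $H\to0$ we have $\beta_e\to z_e$ and $\gamma_i=2H_i+O(H_i^3)$. By the recursion, $f_n(\gamma)=1+O(\gamma^2)$ for even $n$, and $f_n(\gamma)=\frac{n-1}2\gamma+O(\gamma^3)$ for odd $n$. The first order terms of \eqref{marg} are therefore those in which exactly one index $d_i(s)+\delta_{iv}$ is odd. Write $\partial s$ for the set of nodes of odd degree in $s$, and put $z^s=\prod_{e\in s}z_e$ and $\Theta_0=\sum_{\partial s=\emptyset}z^s>0$. We obtain
\begin{equation}\label{M}
M_{vv}=1-\frac1{\Theta_0}\sum_{\partial s=\emptyset}d_v(s)\,z^s,\qquad
M_{vi}=-\frac1{\Theta_0}\sum_{\partial s=\{i,v\}}\big(d_i(s)-1\big)z^s\quad(i\ne v).
\end{equation}

\subsection{Propagation of errors}
For distinct nodes, write $i\to v$ if there are a cycle through $i$ and a path from $i$ to $v$ with no common edge. This holds exactly when some $s$ has $\partial s=\{i,v\}$ and $d_i(s)\ge3$. Indeed, removing a path from $i$ to $v$ from such an $s$ leaves an edge-disjoint union of cycles, one of which passes through $i$.

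Thus, for $i\neq v$, the entry $M_{vi}$ vanishes identically unless $i\to v$. If $i\to v$, it is a rational function of $z$ that is negative when all couplings are positive. We call $z$ \emph{generic} if $M_{vi}\ne0$ whenever $i\to v$. Generic vectors are dense in $(-1,1)^E$.

\begin{lem}\label{reach}
Let $L\ge2$.

{\rm(i)} If $i\to v$ and $v$ is a junction, then $i$ is a junction.

{\rm(ii)} Every node can be reached from every junction along arrows.
\end{lem}
\begin{proof}
(i) The cycle lies in the core, and so does any path between two nodes of the core. Hence $i$ lies on a cycle and has degree at least three in the core.

(ii) Let $r\in A$ and $v\ne r$, and let $D$ be the component of $G-r$ that contains $v$. If some cycle through $r$ avoids $D$, then $r\to v$.

Suppose next that three edges join $r$ to nodes $i_1,i_2,i_3$ of $D$, not necessarily distinct. In a spanning tree of $D$, join $i_1,i_2,i_3,v$ in pairs by two paths of least total length. These paths have no common edge, since otherwise another pairing would be shorter. One of them extends to a cycle through $r$, and the other to a path from $r$ to $v$. So again $r\to v$.

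In the remaining case exactly two edges join $r$ to $D$, and every cycle through $r$ uses both. A third edge of the core at $r$ is then a bridge. The far side of this bridge contains a cycle, because the core has no node of degree one. Among the nodes on the far side that lie on cycles, let $r'$ be one nearest to $r$. A shortest path from $r$ to $r'$ consists of bridges, so $r\to r'$. Following this path backwards and continuing into $D$ shows that $r'\to v$.
\end{proof}

The next lemma says that once a few nodes are settled, the decisions at all nodes reachable from them can be chosen freely.

\begin{lem}\label{extend}
Let $z\in(-1,1)^E$ be tame and generic. Let $y\in\mathbb R^V$ have support $S$, with $(My)_i\ne0$ for $i\in S$, and suppose that every node can be reached from $S$ along arrows. Let $W\subset V$ satisfy
\[
W\cap S=\{i\in S:y_i(My)_i<0\}.
\]
Then $W$ is realized by a model with couplings $z$, in which $H_iT_i\ne0$ for all $i$.
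\end{lem}
\begin{proof}
If $S\ne V$, choose $i\in S$ and $v\notin S$ with $i\to v$. Since $M_{vi}\ne0$, we can arrange $(My)_v\ne0$ by an arbitrarily small change of $y_i$. Next give $y_v$ a small nonzero value. Its sign is opposite to that of $(My)_v$ if $v\in W$, and the same otherwise. If the changes are small enough, the hypotheses now hold for $S\cup\{v\}$. By repetition we may assume that $S=V$.

Take $h=\eta(\varepsilon y)$ with $\varepsilon>0$ small. Then $H=\varepsilon y$ is a fixed point, and it is the only one by lemma \ref{cont}. By \eqref{lin}, $T=\varepsilon My+o(\varepsilon)$, so the error set is $W$.
\end{proof}

\subsection{Models that are wrong at every node}
We call $G$ \emph{reversing} if there are tame couplings $z\in(-1,1)^E$ and a vector $y$ with $y_i(My)_i<0$ for all $i$. Putting $y=Rh$, this is equivalent to the existence of $h$ with $(Rh)_i(\chi h)_i<0$ for all $i$.

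For $k=1,2,3$, let $X_k$ be the graph on the nodes $1$ and $2$ with $k$ connecting edges, $3-k$ self-loops at node $1$, and one self-loop at node $2$. In the following construction the attractive edges alone would produce several fixed points. A strongly repulsive self-loop at node $2$ restores uniqueness, while it has no effect on the true distribution.

\begin{lem}\label{Xk}
The graphs $X_1$, $X_2$ and $X_3$ are reversing.
\end{lem}
\begin{proof}
Give the connecting edges the coupling $\zeta=9/10$, the self-loops at node $1$ the coupling $1/2$, and the self-loop $e$ at node $2$ the coupling $-1+\varepsilon$.

We first show that these couplings are tame for $\varepsilon=0$. Let $h=0$, and let $c$ be the sum of the messages that enter node $2$ along the connecting edges. Each message $u$ on $e$ satisfies $u=\phi_e(c+u)$. For $\varepsilon=0$ this gives $u=-c/2$, and hence $H_2=0$. The message that enters node $1$ along each connecting edge is then $-\tau$, where
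\[
\tanh\tau=\zeta^2\tanh(H_1+\tau).
\]
This equation has a unique solution $\tau$, which has the sign of $H_1$. Let $l$ be the common value of the messages on the self-loops at node $1$, with $l=0$ if $k=3$. The definition of $H_1$ reads
\begin{equation}\label{Xeq}
H_1+k\tau=2(3-k)\,l .
\end{equation}

Suppose that $H_1>0$. By \eqref{selfloop} we have $l\le H_1/3$, and also $l\le\artanh\frac12=\frac12\log3$. For $k\ge2$, the right hand side of \eqref{Xeq} is at most $2H_1/3$, which is impossible. For $k=1$, put $Y=H_1+\tau=4l$. Then $0<Y\le2\log3$ and $\tau=Y-H_1\le Y/4$. Since $\tanh$ is concave on $[0,\infty)$ and $\tanh(2\log3)=40/41$, we have $\tanh Y>0.44\,Y$. Therefore
\[
\tau\ge\tanh\tau=0.81\tanh Y>Y/4,
\]
a contradiction. By symmetry $H_1<0$ is also impossible. So $H_1=0$, and all messages vanish.

In the linearized equations, the same steps give $H_2=0$, $\tau=\frac{81}{19}H_1$ and
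\[
\Big(1+\frac{81k}{19}-\frac{2(3-k)}3\Big)H_1=0 .
\]
Again all messages vanish, which proves tameness for $\varepsilon=0$.

For $0<\varepsilon<1$ we have $u(c+u)\le0$, so $|u|\le|c|$. All other messages are bounded independently of $\varepsilon$. By lemma \ref{cont}, the couplings are tame for small $\varepsilon>0$, and we fix such a value.

In the formulas \eqref{M} for $M_{11}$ and $M_{21}$, the self-loop $e$ contributes the same factor $\varepsilon$ to the sum and to $\Theta_0$. The other couplings are positive and $1\to2$, so $M_{21}<0$. Moreover
\[
M_{11}=1-\frac23(3-k)-\frac{2\binom k2\zeta^2}{1+\binom k2\zeta^2}.
\]
For $k=1,2,3$ this equals $-\frac13$, $\frac13-\frac{162}{181}$ and $1-\frac{486}{343}$, all of which are negative. Hence for $y=(1,\delta)$ with $\delta>0$ small, both coordinates of $My$ are negative.
\end{proof}

By a \emph{minor} of $G$ we mean a graph obtained by repeatedly deleting an edge that is not a bridge or contracting an edge that is not a self-loop. Reductions of this kind were applied to the uniqueness problem in \cite{W11}.

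\begin{lem}\label{minor}
A graph with a reversing minor is reversing.
\end{lem}
\begin{proof}
It suffices to undo one operation. A deleted edge can be restored with coupling zero.

Suppose that $G'=G/e$ is reversing, with $e=ij$. Let $\pi$ be the natural map from $V$ to the nodes of $G'$, and use primes for the quantities of $G'$. Keep the couplings of $G'$ on the edges other than $e$, and put $z_e=1$. The equations for the two messages on $e$ express them as sums of fields and other messages, and give $H_i=H_j$. The remaining equations are those of $G'$, with the field $h_i+h_j$ at the merged node. The same is true of the linearized equations. Thus $z$ is tame, and $R_{vw}=R'_{\pi v,\pi w}$.

Now let $z_e\uparrow1$. The messages off $e$ are bounded, and $|\phi_e(y)|\le|y|$ bounds those on $e$. By lemma \ref{cont}, the couplings are tame for $z_e$ near $1$. In the limit, $R_{vw}\to R'_{\pi v,\pi w}$ and $\chi_{vw}\to\chi'_{\pi v,\pi w}$.

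Let $h'$ satisfy $(R'h')_v(\chi'h')_v<0$ at all nodes of $G'$. Define $h$ by splitting the value of $h'$ at the merged node between $i$ and $j$. Then $(Rh)_v(\chi h)_v<0$ for all $v\in V$ when $z_e$ is near $1$.
\end{proof}

\begin{thm}\label{reversing}
Let $L\ge2$, and suppose that the kernel of $G$ is not a bouquet, a dipole or the dumbbell. Then $G$ has one of $X_1,X_2,X_3$ as a minor, and hence is reversing.
\end{thm}
\begin{proof}
The kernel is a minor of $G$, so we may assume that $G$ has minimum degree at least three.

Suppose that $G$ has two nodes, with $k\ge1$ connecting edges and $n_i$ self-loops at node $i$. Then $k+2n_i\ge3$. Since $G$ is not a dipole, we may assume that $n_2\ge1$. If $k+n_1\ge3$, deleting edges gives $X_{\min(k,3)}$. Otherwise $k=n_1=1$. Then $n_2\ge2$, because $G$ is not the dumbbell, and we obtain $X_1$ after exchanging the nodes.

Suppose that $G$ has more than two nodes. Contraction preserves $L$ and keeps the minimum degree at least three, so we contract until three nodes remain. The resulting graph has at least five edges. Hence $L\ge3$, and there is a self-loop or a pair of parallel edges. One further contraction, suitably chosen, gives a graph with two nodes and a self-loop. This graph is neither a dipole nor the dumbbell, and the previous case applies.

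The last assertion follows from lemmas \ref{Xk} and \ref{minor}.
\end{proof}

\section{Classification of error sets}
\subsection{Derivation of the classification}
Recall that a model realizes $W$ only if its fixed point is unique.

\begin{thm}\label{main}
Let $G$ be a connected graph and let $W\subset V$.
\begin{enumerate}
\item[\rm(i)] If $L=0$, only the empty set is realized. If $L=1$, then $W$ is realized by some model if and only if it contains no node of the cycle.
\item[\rm(ii)] If $L\ge2$, then $W$ is realized by an attractive model if and only if some junction lies outside $W$.
\item[\rm(iii)] If $L\ge2$ and the kernel is a bouquet, a dipole or the dumbbell, then $W$ is realized by some model if and only if some junction lies outside $W$.
\item[\rm(iv)] If $L\ge2$ and the kernel is any other graph, then every $W$ is realized by some model.
\end{enumerate}
The realizing models can be chosen with $H_iT_i\ne0$ for all $i$. In {\rm(i)--(iii)} their couplings can be chosen positive and arbitrarily small, so that LBP converges from every initialization.
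\end{thm}
\begin{proof}
We begin with necessity. If $L=0$, lemma \ref{reduce} reduces $G$ to any chosen node, where $H=T$. If $L=1$, it reduces $G$ to a bouquet at any chosen node of the cycle, and theorem \ref{special}(i) applies. Necessity in (ii) is theorem \ref{attr}. In (iii) it follows from lemma \ref{reduce} and theorem \ref{special}.

For sufficiency in (i)--(iii), take all couplings positive and small. They are tame by contraction and generic by positivity, and $M$ is close to the identity by \eqref{M}. If $L=0$, let $S=V$. If $L=1$, let $S$ be the set of nodes of the cycle. Every other node $v$ then satisfies $i\to v$ for the nearest $i\in S$. If $L\ge2$, let $S$ consist of one junction outside $W$, and use lemma \ref{reach}(ii). In each case lemma \ref{extend}, applied to the indicator vector of $S$, realizes $W$.

In (iv), the sets that omit a junction are realized by (ii). So let $A\subset W$. By theorem \ref{reversing} there are tame couplings and a vector $y$ with $y_i(My)_i<0$ for all $i$. These conditions are open in $z$, so we may assume that $z$ is generic. Let $y'$ agree with $y$ on $A$ and vanish elsewhere. By lemma \ref{reach}(i), $(My')_v=(My)_v$ for $v\in A$. Thus $y'_v(My')_v<0$ on $A$, and lemma \ref{extend} with $S=A$ realizes $W$.
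\end{proof}

The models in (iv) have a unique fixed point, which is therefore the global minimum of the Bethe free energy \cite{YFW}. We do not claim that the undamped iteration converges for them.

The first corollary gives the exact range of validity of \cite[corollary 3]{WF} among models with a unique fixed point.

\begin{cor}
A node $v$ is right in every model on $G$ with a unique fixed point if and only if one of the following holds: $L=0$; $L=1$ and $v$ lies on the cycle; or $L\ge2$ and the kernel is a bouquet with node $v$. In all other cases there is an attractive model with arbitrarily weak couplings in which $v$ is the only wrong node.
\end{cor}
\begin{proof}
By theorem \ref{main}, it suffices to check that a kernel with at least two nodes has at least two junctions. If it has no bridge, all its nodes lie on cycles. If it has a bridge, there is a cycle on each side.
\end{proof}

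\begin{cor}
Some model on $G$ with a unique fixed point is wrong at every node if and only if $G$ has one of $X_1,X_2,X_3$ as a minor.
\end{cor}
\begin{proof}
If there is such a model, then $G$ belongs to case (iv) of theorem \ref{main}, and theorem \ref{reversing} gives the minor. Conversely, a graph with such a minor is reversing by lemmas \ref{Xk} and \ref{minor}. With $y$ as in the definition, lemma \ref{cont} and \eqref{lin} show that the fields $\eta(\varepsilon y)$ realize $V$ for small $\varepsilon>0$.
\end{proof}

\subsection{Examples}
\subsubsection{The graph of Watanabe and Fukumizu}
The graph studied in \cite[section 6.2]{WF} has the edges $13$, $14$, $23$, $24$ and $34$. Its kernel is a dipole, with junctions $3$ and $4$. Whenever the fixed point is unique, the junction with the larger $|\gamma_i|$ is right, for couplings of any size and sign. Every set that does not contain both $3$ and $4$ is realized with arbitrarily small $\beta_e$ and $\gamma_i$. In particular, the lower bound on $|\gamma_1|$ in the sufficient condition of \cite{WF} cannot be dropped.

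Adding the edge $12$ gives $K_4$. All sixteen subsets of the nodes are then realized, and all but the full set are realized by attractive models.

\subsubsection{Global minima of the Bethe free energy}
Theorem \ref{attr} becomes false if the unique fixed point is replaced by a global minimum of the Bethe free energy. Take a star with centre $0$ and leaves $1,2,3$, and the attractive weight
\[
w(x)=a(x_0)\prod_{j=1}^3\psi(x_0,x_j),
\]
where $a(+)=\frac{21}{20}$, $a(-)=1$, $\psi(+,+)=\psi(-,-)=1$, $\psi(-,+)=\frac12$ and $\psi(+,-)=\varepsilon$. As $\varepsilon\to0$, we have $p_0(+)\to\frac{42}{177}$ and $p_j(+)\to\frac{87}{177}$ for the leaves. Fix $\varepsilon$ so small that $T_i<0$ at all four nodes and that the configuration with all spins $+$ is the unique maximizer of $w$.

Attach to each node a self-loop with the factor $e^{J(xx'-1)}$. This does not change $p$, and all four nodes become junctions. The negative Bethe free energy is
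\[
\langle\log w\rangle+\sum_{\text{self-loops}}J\langle xx'-1\rangle+\sum_i\mathcal S(b_i)-\sum_e\mathcal I(b_e),
\]
where the averages are taken with the beliefs, $\mathcal S$ is entropy and $\mathcal I$ is mutual information.

For the self-loop $e$ at $i$, the difference $\mathcal S(b_i)-\mathcal I(b_e)$ is the conditional entropy of $x'$ given $x$, which is at most the entropy of $xx'$. Hence the maximum of $J\langle xx'-1\rangle+\mathcal S(b_i)-\mathcal I(b_e)$ over $b_e$ lies between $0$ and $\log(1+e^{-2J})$. As $J\to\infty$, the function that remains to be maximized therefore converges uniformly to
\[
\langle\log w\rangle-\sum_{e\text{ in the star}}\mathcal I(b_e).
\]
Consistent beliefs on a tree are the marginals of a distribution. So the unique maximizer of this limit is the point mass at the configuration with all spins $+$. For large $J$, every global minimum of the Bethe free energy thus has $b_i(+)>\frac12$ at all four nodes, and all four decisions are wrong.

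\section{Concluding remarks}
We have determined the possible error sets of LBP on every connected graph, for binary pairwise models with a unique fixed point. Both directions rest on the marginal expansion of \cite{WF}. Its positivity forces a right junction in attractive models, and its first order terms show how errors spread from one junction to the whole graph.

Three questions remain open. First, our constructions have marginals close to $1/2$, and we do not know the largest possible margins for a given graph and error set. Secondly, we do not know whether case (iv) of theorem \ref{main} changes if the undamped iteration is required to converge from every initialization. Thirdly, the last example shows that a classification for global minima of the Bethe free energy must differ from ours, and it would be interesting to find it.

\begin{thebibliography}{99}
\bibitem{Bethe} Bethe H A 1935 Statistical theory of superlattices \emph{Proc. R. Soc. Lond.} A \textbf{150} 552
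\bibitem{Pearl} Pearl J 1988 \emph{Probabilistic Reasoning in Intelligent Systems} (San Mateo, CA: Morgan Kaufmann)
\bibitem{YFW} Yedidia J S, Freeman W T and Weiss Y 2005 Constructing free-energy approximations and generalized belief propagation algorithms \emph{IEEE Trans. Inf. Theory} \textbf{51} 2282
\bibitem{Weiss} Weiss Y 2000 Correctness of local probability propagation in graphical models with loops \emph{Neural Comput.} \textbf{12} 1
\bibitem{AHM} Aji S M, Horn G B and McEliece R J 1998 Iterative decoding on graphs with a single cycle \emph{Proc. IEEE Int. Symp. on Information Theory} p 276
\bibitem{WF} Watanabe Y and Fukumizu K 2009 Loop series expansion with propagation diagrams \emph{J. Phys. A: Math. Theor.} \textbf{42} 045001 (arXiv:0808.1155)
\bibitem{WF2} Watanabe Y and Fukumizu K 2009 Graph polynomials and approximation of partition functions with loopy belief propagation, arXiv:0903.4527
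\bibitem{CC} Chertkov M and Chernyak V Y 2006 Loop series for discrete statistical models on graphs \emph{J. Stat. Mech.} P06009
\bibitem{Krinsky} Krinsky S 1975 \emph{Phys. Rev.} B \textbf{11} 1970
\bibitem{DM} Dembo A and Montanari A 2010 Ising models on locally tree-like graphs \emph{Ann. Appl. Probab.} \textbf{20} 565
\bibitem{Koehler} Koehler F 2019 Fast convergence of belief propagation to global optima: beyond correlation decay, arXiv:1905.09992
\bibitem{W11} Watanabe Y 2011 Uniqueness of belief propagation on signed graphs \emph{Advances in Neural Information Processing Systems} \textbf{24} 1521
\bibitem{W26} Watanabe Y 2026 Binary belief propagation fixed points: finiteness, rigidity, and topological complexity, arXiv:2611.11713
\bibitem{FKG} Fortuin C M, Kasteleyn P W and Ginibre J 1971 Correlation inequalities on some partially ordered sets \emph{Commun. Math. Phys.} \textbf{22} 89
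\bibitem{MK} Mooij J M and Kappen H J 2007 Sufficient conditions for convergence of the sum-product algorithm \emph{IEEE Trans. Inf. Theory} \textbf{53} 4422
\bibitem{WT} Welling M and Teh Y W 2001 Belief optimization for binary networks: a stable alternative to loopy belief propagation \emph{Proc. 17th Conf. on Uncertainty in Artificial Intelligence} p 554
\bibitem{HS} Hartman P and Stampacchia G 1966 On some non-linear elliptic differential-functional equations \emph{Acta Math.} \textbf{115} 271
\bibitem{SWW} Sudderth E B, Wainwright M J and Willsky A S 2007 Loop series and Bethe variational bounds in attractive graphical models \emph{Advances in Neural Information Processing Systems} \textbf{20}
\end{thebibliography}

\end{document}
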